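\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\iid}{^{\otimes(n+1)}}
\newcommand{\exch}{^{\mathrm{exch}(n+1)}}
\newcommand{\C}{\widehat{C}_{n,\alpha}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\pmcar}{\p_{\mathrm{MCAR}}}
\newcommand{\pmar}{\p_{\mathrm{MAR}}}
\newcommand{\pymx}{\p_{Y\ind M|X}}

\title{The Exact Trade-off Between Set Size and Mask Probability\\ in Prediction with Missing Covariates}
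\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariates are missing, one would like predictive sets to be valid conditionally on the missing pattern, or mask. On a rare mask, this forces a distribution-free method to return uninformative sets. We determine exactly how often. For every sample size $n$, level $\alpha$ and mask probability $\rho$, we compute the largest $H$ such that any mask-conditionally valid method outputs a set of infinite length with probability at least $H$. This value is optimal under every single data distribution. It is explicit, has at most three regimes, and equals $(1-e\alpha n\rho)_+$ up to $O(\sqrt\alpha)$. It replaces the hardness theorem of Zaffran, Josse, Romano and Dieuleveut, whose $\rho\sqrt n$ rate we show to be incorrect. The same function governs methods that are valid only under MCAR, only under MAR, or, for non-atomic covariates, only when $Y\ind M\,|\,X$. Finally, we delimit the factor $e$. One simple method gains it on rare masks whenever the response is independent of the mask. No method gains it on all distributions: we characterize the worst case exactly, and its threshold is $n\rho=1/\alpha$.
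\end{abstract}

\noindent\textbf{Keywords:} missing values, conformal prediction, conditional validity, distribution-free inference, hardness results

\section{Introduction}

\paragraph{Predictive sets.} A predictive set reports which values of a response $Y\in\mathcal Y$ remain plausible given covariates $X\in\mathcal X\subseteq\R^d$. Conformal prediction \citep{vovk2005} builds sets that contain $Y$ with probability $1-\alpha$, whatever the distribution. This guarantee is an average over the population and may hide subpopulations that are poorly covered. We consider regression, where $\mathcal Y=\R$ and $\Lambda$ is the Lebesgue measure, and classification, where $\mathcal Y\subseteq\mathbb N$.

\paragraph{Missing values.} Incomplete covariates define such subpopulations. The \emph{mask} $M\in\mathcal M\subseteq\{0,1\}^d$ has $M_j=1$ when $X_j$ is missing, and $X_{\obs(M)}$ collects the observed entries. Let $\p$ be the set of all distributions of $(X,M,Y)$. We use three subclasses:
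\begin{itemize}[noitemsep]
\item $\pmcar$ (missing completely at random), where $M\ind X$;
\item $\pmar$ (missing at random), where $\PP(M=m\,|\,X)=\PP(M=m\,|\,X_{\obs(m)})$ for all $m$;
\item $\pymx$, where $Y$ and $M$ are independent given $X$.
\end{itemize}
For $\mathcal Q\subseteq\p$, let $\mathcal Q\iid=\{Q\iid:Q\in\mathcal Q\}$. Let $\p\exch$ be the set of all exchangeable laws of $n+1$ points.

\paragraph{Validity given the mask.} Fix $n\ge1$ and $\alpha\in(0,1)$. A \emph{method} maps training points $(X^{(k)},M^{(k)},Y^{(k)})_{k=1}^n$ and a test input $(x,m)$ to a set $\C(x,m)\subseteq\mathcal Y$. It may be randomized, is jointly measurable, and reads only the observed covariates.

\begin{definition}[MCV-$\mathcal D$; \citealp{zaffran2023,zaffran2024}]
A method is mask-conditionally valid on a class $\mathcal D$ if, under each law in $\mathcal D$ and for each mask $m$ of positive probability,
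\[
\PP\big(Y^{(n+1)}\in\C(X^{(n+1)},m)\,\big|\,M^{(n+1)}=m\big)\ge1-\alpha .
\]
\end{definition}

Since there can be $2^d$ masks, most of them are rare. Throughout, $m$ is a mask of probability $\rho=P_M(m)\in(0,1)$ under the data distribution $P$, and $N\sim\mathrm{Bin}(n,\rho)$ is the number of training points that carry it.

\subsection{Background in the literature}

Conditioning on a non-atomic value of $X$ forces uninformative sets with probability $1-\alpha$ \citep{vovk2012,lei2014}; see also \citet{barber2021} and \citet{tibshirani2026}. A mask has positive probability, so the question becomes quantitative. Theorem~2.3 of \citet{zaffran2024} states that every MCV-$\p\iid$ method satisfies, under every $P$,
\begin{equation}\label{eq:claim}
\PP\big(\Lambda(\C(X,m))=\infty\big)\ge1-\alpha-\Delta_{m,n},\qquad
\Delta_{m,n}=\sqrt{2\big(1-(1-\rho^2/2)^{n+1}\big)}\le\rho\sqrt{n+1}.
\end{equation}
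They give an analogue for classification, and their Propositions~2.6 and~2.8 treat the three subclasses above. The resulting scale $\rho\asymp n^{-1/2}$ is still quoted as the limit of distribution-free MCV \citep[Remark~2]{moayedikia2026}. Recent methods for rare masks add structure or settle for approximate validity \citep{fan2026a,fan2026b,moayedikia2026}.

Two other works are close to ours. \citet[Section~3]{aldirawi2026} show that a group with fewer than $1/\alpha-1$ calibration points forces a trivial output. Their rules are deterministic, see only that group, and must be valid under exchangeability. \citet[Section~3]{vovk2025} shows, without groups, that i.i.d.\ validity allows a p-value about $e$ times smaller than the smallest conformal one, by checking whether all calibration labels fall in a given set. We borrow this construction. Here the group size is random, validity holds only on average over it, and a method may pool all masks. To our knowledge, the optimal bound in this setting was not known.

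\subsection{Our contributions (and outline)}

We ask: \textbf{what is the best constant that can stand on the right of \eqref{eq:claim}?}

Section~\ref{sec:hard} first shows that \eqref{eq:claim} is false. Repairing its proof gives the bound $(1-\rho)^n-\alpha$, which is void once $n\rho\ge\log(1/\alpha)$. We then find the optimal constant $H(\rho)$ for all $n$, $\alpha$ and $\rho$ (Theorems~\ref{thm:main} and~\ref{thm:explicit}). It is always larger than the repaired bound, and for small $\alpha$ it shows that hardness persists up to $n\rho\approx1/(e\alpha)$. Proposition~\ref{prop:classes} extends it to the three subclasses.

Section~\ref{sec:e} asks when the factor $e$ can be exploited. We give a method that needs no knowledge of $P$, and we characterize the worst case over $P$. Table~\ref{tab:sum} summarizes the results. They concern the probability of an uninformative set; we do not study the length of the bounded ones.

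\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Validity & Distribution & Exact optimum & Up to $O(\sqrt\alpha)$ & Result\\
\midrule
MCV-$\p\iid$ & any given $P$ & $H(\rho)$ & $(1-e\alpha n\rho)_+$ & Theorems \ref{thm:main}, \ref{thm:explicit}\\
MCV-$\p\iid$ & worst $P$ & $\overline H(\rho)$ & $(1-\alpha n\rho)_+$ & Theorem \ref{thm:worst}\\
MCV-$\p\exch$ & any given $P$ & $\E(1-\alpha(N+1))_+$ & $(1-\alpha n\rho)_+$ & Theorem \ref{thm:worst}\\
\bottomrule
\end{tabular}
\caption{Smallest achievable probability of a set of infinite length on a mask of probability $\rho$.}
\label{tab:sum}
\end{table}

\section{How often must an MCV method be uninformative?}\label{sec:hard}

\subsection{The $\rho\sqrt n$ rate does not hold}

Take $\alpha=0.1$, $n=10^6$ and $\rho=10^{-4}$. Then \eqref{eq:claim} asserts infinite length with probability above $0.79$. Now run conformal prediction with the score $|y|$ separately on each mask (Mondrian conformal prediction). This method is MCV-$\p\exch$, and its set is bounded as soon as $N\ge9$. By Chebyshev's inequality, $\PP(N\le8)\le100/92^2<0.02$. The example works under any $P$, so it also contradicts Propositions~2.6 and~2.8 of \citet{zaffran2024}.

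The error is in their lemma on the total variation between product measures. It substitutes the total variation for the Hellinger distance inside an upper bound, although the former is the smaller of the two. Two laws at total variation distance $\rho$ can have $n$-fold products at distance $1-(1-\rho)^n$. Using this value yields the repaired bound $(1-\rho)^n-\alpha$. The qualitative message of \citet{zaffran2024} survives, but its quantitative form has to be rebuilt.

\subsection{Exact distribution-free result}

A \emph{profile} is a vector $f=(f_0,\dots,f_n)\in[0,1]^{n+1}$. One should read $f_k$ as the probability of an informative output when $N=k$. For $r\in[0,1]$, set
\[
b_k(r)=\binom nk r^k(1-r)^{n-k},\qquad B_f(r)=\sum_{k=0}^nf_kb_k(r),\qquad G(r)=\inf_{t>0}\Big(1+\frac rt\Big)(1+t)^n .
\]
In closed form,
\begin{equation}\label{eq:G}
G(r)=\frac{(1+t(r))^{n+1}}{1-(n-1)t(r)},\qquad t(r)=\frac{\sqrt{(n-1)^2r^2+4nr}-(n-1)r}{2n}.
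\end{equation}

\begin{definition}[Trade-off function]
A profile is \emph{feasible} if $B_f\le\alpha G$ on $[0,1]$. We set $H(\rho)=1-\max\{B_f(\rho):f\text{ feasible}\}$.
\end{definition}

Below, the test covariate $X$ is independent of the training data and has an arbitrary law $\nu$. The choice $\nu=P_X$ corresponds to \eqref{eq:claim}, and $\nu=\delta_x$ gives a statement at each point $x$.

\begin{theorem}[Exact trade-off]\label{thm:main}
Let $P\in\p$ and $\rho=P_M(m)\in(0,1)$.
\begin{enumerate}[label=\roman*)]
\item Every MCV-$\p\iid$ method satisfies, under $P$ and for every $\nu$,
\[
\PP\big(y\in\C(X,m)\big)\ge H(\rho)\qquad\text{for all }y\in\mathcal Y .
\]
In regression, it also satisfies $\PP\big(\Lambda(\C(X,m))=\infty\big)\ge H(\rho)$.
\item In regression, the infimum of this last probability over all MCV-$\p\iid$ methods equals $H(\rho)$, for every $P$. It is attained if $Y$ is bounded on $\{M=m\}$. In classification, the bound in i) is attained whenever $P(M=m,Y=y)=0$.
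\end{enumerate}
\end{theorem}

It remains to compute $H$, a linear program with a continuum of constraints. Let $\bar f=(\alpha,1,\dots,1)$. For $0\le u\le v\le n+1$, define the \emph{band} $f^{u,v}$ by
\[
f^{u,v}_k=\bar f_k\,\Lambda\big([u,v]\cap[k,k+1]\big).
\]
Thus a band is informative when $N$ lies in a window, with randomization at both ends.

\begin{theorem}[Value of the trade-off function]\label{thm:explicit}
Let $\rho\in(0,1)$.
\begin{enumerate}[label=\roman*)]
\item If $\bar f$ is feasible, which holds for $\alpha\ge1/4$, then $H(\rho)=(1-\alpha)(1-\rho)^n$.
\item Suppose that $\bar f$ is not feasible, which holds for $\alpha\le1/8$. Let $f^-$ be the largest feasible band of the form $f^{0,v}$, and $f^+$ the largest of the form $f^{u,n+1}$. Then $B_{f^\pm}$ meets $\alpha G$ at exactly one point $r_\pm\in(0,1]$, we have $r_-\le r_+$, and
\[
H(\rho)=\begin{cases}
1-B_{f^-}(\rho)&\text{if }\rho\le r_-,\\
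1-\alpha G(\rho)&\text{if }r_-\le\rho\le r_+,\\
1-B_{f^+}(\rho)&\text{if }\rho\ge r_+.
\end{cases}
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Transition at $n\rho=1/(e\alpha)$]\label{cor:transition}
For all $n$, $\alpha$ and $\rho$,
\[
\max\big\{(1-\alpha)(1-\rho)^n,\ 1-e\alpha(n\rho+1)\big\}\le H(\rho)\le(1-e\alpha n\rho)_++\tfrac12\sqrt{e\alpha}.
\]
Moreover, $r_-\le1/(2n-1)$ if $\alpha\le1/(4e)$, and $\liminf e\alpha nr_+\ge1$ as $\alpha\to0$ with $n\ge1/\alpha$.
\end{corollary}

\paragraph{Interpretation of the bound.} As $\rho\to0$, $H$ tends to $1-\alpha$, the value known for non-atoms. For small $\alpha$ it then decreases almost linearly, and the closed form $H=1-\alpha G$ holds on essentially the whole descent, $1\le n\rho\le(1-o(1))/(e\alpha)$. Beyond $r_+$, $H$ is a binomial tail. Hardness is therefore not confined to masks absent from the sample. For instance, with $\alpha=0.01$ and $n\rho=10$, the mask is almost always observed, yet at least $70\%$ of the sets are infinite. The repaired total variation bound is void there.

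\paragraph{Proof sketch.} Like \citet{vovk2012}, \citet{lei2014} and \citet{zaffran2024}, we perturb $P$. However, we let the adversary choose two quantities: the frequency $r$ of the mask, and a small mass at the label $y$. Validity against all these alternatives says exactly that the profile of the method is feasible. Conversely, every feasible profile is realized by a valid method. To solve the program, we show by counting sign changes \citep{karlin1968} that a band whose polynomial is tangent to $\alpha G$ at one point stays below it everywhere. Sliding the window then produces a tangent band at each $\rho\in(r_-,r_+)$. Outside this range, a monotone likelihood ratio argument applies. Details are in Appendix~\ref{app:hard}.

\begin{remark}[Overall rate of uninformative sets]
A method can be designed mask by mask. Hence the optimal probability of an infinite set at a random test point is $\E[H(P_M(M))]$. Suppose the entries of $M$ are i.i.d.\ Bernoulli$(p)$ with $p\notin\{0,1/2,1\}$. Then $-\log P_M(M)$ is a sum of $d$ i.i.d.\ terms, whose mean is the binary entropy $h(p)$ and whose variance is $\sigma^2=p(1-p)\log^2\frac{1-p}{p}$. For fixed $\alpha$, we have $H\to1-\alpha$ as $n\rho\to0$, and $H\le\PP(N+1<1/\alpha)\to0$ as $n\rho\to\infty$. By the central limit theorem, if $\log n=d\,h(p)+z\sigma\sqrt d+o(\sqrt d)$, the optimal probability tends to $(1-\alpha)\Phi(-z)$, where $\Phi$ is the standard normal distribution function.
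\end{remark}

\subsection{Asking for validity on fewer distributions}

Restricting validity to one of the three subclasses does not lower the trade-off function at all.

\begin{proposition}[Same trade-off on the subclasses]\label{prop:classes}
Theorem~\ref{thm:main} remains true with MCV-$\mathcal Q\iid$ in place of MCV-$\p\iid$ in each of the following cases:
\begin{enumerate}[label=\roman*),noitemsep]
\item $\mathcal Q=\pmcar$, with $P\in\pmcar$ and $\nu=P_X$;
\item $\mathcal Q=\pmar$, with any $P$ and $\nu$;
\item $\mathcal Q=\pymx$, with $P_X$ and $\nu$ non-atomic.
\end{enumerate}
In fact, a method is MCV-$\pmar\iid$ if and only if it is MCV-$\p\iid$.
\end{proposition}

\begin{remark}[Role of atoms]
Some condition is needed in iii). If $\mathcal X$ is a single point, then $\pymx$ imposes $Y\ind M$. Pooling all masks then gives bounded MCV sets once $n+1\ge1/\alpha$, however small $\rho$ is.
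\end{remark}

\section{When can the factor $e$ be exploited?}\label{sec:e}

The optimal methods of Theorem~\ref{thm:main} are valid on all of $\p\iid$, but they are tuned to $\rho$ and to the range of $Y$. This section, set in regression, studies methods that do not know $P$.

\subsection{One method for all responses independent of the mask}

The other masks cannot certify a set, but they can propose one. Let $\kappa_k=(k+1)^{k+1}/k^k$, with $\kappa_0=1$. On a test mask $m$, proceed as follows.
\begin{enumerate}[noitemsep]
\item If $N+1\ge1/\alpha$, return the Mondrian conformal interval for a fixed absolute residual score.
\item Otherwise, let $A$ be the convex hull of the training labels whose mask is not $m$.
\item If all $N$ labels with mask $m$ lie in $A$, return $A$ with probability $\min(1,\alpha\kappa_N)$. In all other cases, return $\R$.
\end{enumerate}
Step~3 is a randomized, mask-wise form of the binary predictor of \citet{vovk2025}.

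\begin{proposition}[Near-optimality without tuning]\label{prop:method}
This method is MCV-$\p\iid$. Under every $P$ such that $Y\ind M$, in particular on $\pmcar\cap\pymx$,
\[
\PP\big(\Lambda(\C(X,m))=\infty\big)\le\E(1-\alpha\kappa_N)_++2\rho\le H(\rho)+e\alpha+\tfrac12\sqrt{e\alpha}+2\rho .
\]
\end{proposition}

\subsection{Worst-case distributions and exchangeable validity}

The gain disappears if it must hold under every $P$, or if validity must hold under exchangeability. Define $H^{\mathrm{ex}}(\rho)=\E(1-\alpha(N+1))_+$ and
\begin{equation}\label{eq:Hbar}
\overline H(\rho)=1-\max\Big\{B_f(\rho):f\in[0,1]^{n+1},\ \sum_{k=0}^n\frac{f_k}{k+1}b_k(r)\le\alpha\ \text{ for all }r\in[0,1]\Big\}.
\end{equation}

\begin{theorem}[Worst-case trade-off]\label{thm:worst}
Let $\#\mathcal M\ge2$ and $\rho\in(0,1)$. Write $\pi(\C,P)=\PP(\Lambda(\C(X,m))=\infty)$ under $P$, with $\nu=P_X$.
\begin{enumerate}[label=\roman*)]
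\item The minimum over MCV-$\p\iid$ methods of $\sup_{P:\,P_M(m)=\rho}\pi(\C,P)$ equals $\overline H(\rho)$.
\item For each $P$ with $P_M(m)=\rho$, the minimum over MCV-$\p\exch$ methods of $\pi(\C,P)$ equals $H^{\mathrm{ex}}(\rho)$.
\item $\big(1-\alpha(n\rho+1)-\sqrt\alpha\big)_+\le\overline H(\rho)\le H^{\mathrm{ex}}(\rho)\le(1-\alpha n\rho)_++\frac12\sqrt\alpha$.
\end{enumerate}
\end{theorem}

Point ii) follows from the standard permutation argument behind the universality of conformal prediction \citep{vovk2005,tibshirani2026}, and we include it for comparison. Point i) is the new statement.

\paragraph{Proof sketch.} We spread the labels over widely separated scales. A set of finite length then misses any test label whose scale exceeds all the training scales. The difficulty is that a method may behave differently at different scales. Ramsey's theorem provides scales on which it does not, a device we take from \citet{moran1985} and \citet{correa2019}. Details are in Appendix~\ref{app:e}.

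\appendix
\section*{Appendices}

Appendix~\ref{app:hard} proves the results of Section~\ref{sec:hard}, and Appendix~\ref{app:e} those of Section~\ref{sec:e}.

\section{The exact trade-off}\label{app:hard}

\subsection{Reduction to profiles: Theorem~\ref{thm:main}}

For $r\in[0,1]$ and $t>0$, put $q=(r+t)/(1+t)$ and $\varepsilon=t/(r+t)$. Then $q(1-\varepsilon)=r/(1+t)$ and $1-q=(1-r)/(1+t)$, so
\[
\frac{t}{r+t}(1+t)^{-n}B_f(r)=\sum_{k=0}^nb_k(q)\,f_k\,\varepsilon(1-\varepsilon)^k .
\]
The pairs $(q,\varepsilon)$ obtained in this way fill $(0,1]^2\setminus\{(1,1)\}$. The right-hand side vanishes when $\varepsilon=0$ or $(q,\varepsilon)=(1,1)$. Hence $f$ is feasible if and only if
\begin{equation}\label{eq:feas}
\sum_{k=0}^nb_k(q)\,f_k\,\varepsilon(1-\varepsilon)^k\le\alpha\qquad\text{for all }q\in(0,1],\ \varepsilon\in[0,1].
\end{equation}

\begin{proof}[Proof of i)]
Fix $y$, and let $f_k=\PP(y\notin\C(X,m)\,|\,N=k)$ under $P$. For $r\in[0,1]$ and $t>0$, define
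\begin{equation}\label{eq:Q}
P_r=rP(\cdot\,|\,M=m)+(1-r)P(\cdot\,|\,M\ne m),\qquad Q=\frac{P_r+t\,\nu\otimes\delta_m\otimes\delta_y}{1+t}.
\end{equation}
Given $N=k$, the training sample has the same law under $P_r$ as under $P$. So a method trained on $P_r$ excludes $y$ with probability $B_f(r)$.

Now draw the data from the mixture $Q$ and condition on $M^{(n+1)}=m$. The test point comes from the second component with probability $t/(r+t)$. Independently, all training points come from the first component with probability $(1+t)^{-n}$. Validity under $Q$ therefore gives
\[
\alpha\ge\frac t{r+t}(1+t)^{-n}B_f(r).
\]
Thus $f$ is feasible, and $\PP(y\in\C(X,m))=1-B_f(\rho)\ge H(\rho)$.

In regression, let $W_D=\Lambda(\C(X,m)\cap[-D,D])/(2D)\in[0,1]$. Fubini's theorem gives $\E W_D\ge H(\rho)$. On the event $\{\Lambda(\C(X,m))<\infty\}$, we have $W_D\to0$ as $D\to\infty$. By dominated convergence, the complementary event has probability at least $H(\rho)$.
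\end{proof}

\begin{proof}[Proof of ii)]
The feasible set is compact; let $f$ be a maximizer. Fix a measurable $A\subseteq\mathcal Y$. On the mask $m$, if all $N$ training labels with that mask lie in $A$, return $A$ with probability $f_N$. In all other cases, and on all other masks, return $\mathcal Y$.

Take any $Q\in\p$ with $q=Q_M(m)>0$, and let $\varepsilon=Q(Y\notin A\,|\,M=m)$. The miscoverage given the mask $m$ is exactly the left-hand side of \eqref{eq:feas}, so the method is MCV-$\p\iid$. Under $P$, it returns $A$ with probability at least $B_f(\rho)-nP(M=m,Y\notin A)$. In regression, take $A=[-D,D]$ and let $D$ grow. In classification, take $A=\mathcal Y\setminus\{y\}$.
\end{proof}

\subsection{Shape of the constraints}

\paragraph{The function $G$.} Let $r\in(0,1]$. The $t$-derivative of $(1+r/t)(1+t)^n$ has the sign of $nt^2+(n-1)rt-r$, whose positive root is $t=t(r)$. This root satisfies
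\[
n(t+r)=r+\frac rt,\qquad r=\frac{nt^2}{1-(n-1)t}.
\]
So $t(\cdot)$ is a smooth increasing bijection from $(0,1]$ onto $(0,1/n]$, and \eqref{eq:G} follows. By the envelope theorem, $G'(r)=(1+t)^n/t$. Define $J=nG+(1-r)G'$. The first identity above gives $J=G/t$.

For a positive function $W$, write $\theta_W(r)=rW'(r)/W(r)$. Then
\begin{equation}\label{eq:elas}
\theta_G=\frac{nt}{1+t}\in(0,1),\qquad\theta_J=\frac{nt}{1+t}-\frac{1-(n-1)t}{2-(n-1)t},
\end{equation}
and both are strictly increasing in $r$. Finally, using $(1+t)^n\ge1+nt$ for the lower bound and $t=1/n$ for the upper bound,
\begin{equation}\label{eq:Gbounds}
(1+\sqrt{nr})^2\le G(r)\le e(1+nr).
\end{equation}

\paragraph{Sign changes.} We use the notation $B_d$ for any real sequence $d=(d_0,\dots,d_l)$, with the binomial weights $b_k$ of degree $l$. Call $d$ \emph{downcrossing} if no negative term precedes a positive one. In that case there is an index $i$ with $d_k\ge0$ for $k<i$ and $d_k\le0$ for $k>i$. Since $b_k/b_i$ is proportional to $(r/(1-r))^{k-i}$,
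\begin{equation}\label{eq:mlr}
B_d/b_i\ \text{ is nonincreasing on }(0,1).
\end{equation}

\begin{lemma}\label{lem:peak}
Let $g\ne0$ be a nonnegative sequence. Let $W>0$ be continuously differentiable on $(0,1)$, with $\theta_W$ strictly increasing. Assume that, for every value $\theta$ of $\theta_W$, the sequence $d_k=(k-\theta)g_k-kg_{k-1}$ is downcrossing (with $g_{-1}=0$). If $(B_g/W)'$ vanishes at $r_0\in(0,1)$, then it is positive on $(0,r_0)$ and negative on $(r_0,1)$.
\end{lemma}

\begin{proof}
The derivative has the sign of $rB_g'-\theta_W(r)B_g$. Take $\theta=\theta_W(r_0)$. From $rB_g'=\sum_kk(g_k-g_{k-1})b_k$, we get $rB_g'-\theta B_g=B_d$. This vanishes at $r_0$, so by \eqref{eq:mlr} it is nonnegative before $r_0$ and nonpositive after. Adding $(\theta-\theta_W(r))B_g$ makes both inequalities strict.
\end{proof}

\begin{lemma}[Local tangency implies feasibility]\label{lem:band}
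Let $f$ be a band and $\mathcal E_f=\{r\in(0,1]:B_f(r)\ge\alpha G(r)\}$.
\begin{enumerate}[label=\alph*),noitemsep]
\item $\mathcal E_f$ is an interval, possibly empty.
\item If $B_f-\alpha G$ and its derivative both vanish at some $\rho\in(0,1)$, then $\mathcal E_f=\{\rho\}$ and $f$ is feasible.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $f\ne0$.

$\hookrightarrow$ \underline{Case $f_0=0$.} Let $j\ge1$ be the first index with $f_j>0$, and let $\theta\in(0,1)$. The term $d_k=(k-\theta)f_k-kf_{k-1}$ is zero for $k<j$ and positive for $k=j$. It is nonpositive for $k\ge j+2$, because $f_k\le f_{k-1}$ there. So $d$ is downcrossing whatever the sign of $d_{j+1}$. By \eqref{eq:elas} and Lemma~\ref{lem:peak}, $B_f/G$ is either strictly monotone, or strictly increasing up to its only critical point and then strictly decreasing. Both claims follow.

$\hookrightarrow$ \underline{Case $0<f_0\le\alpha$.} The sequence $g=(f_1,\dots,f_n)$, indexed from $0$ to $n-1$, consists of ones, then at most one fractional term, then zeros. We have $nB_f+(1-r)B_f'=nB_g$. Hence the function $D(r)=(1-r)^{-n}(\alpha G(r)-B_f(r))$ satisfies
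\[
D(0)=\alpha-f_0\ge0,\qquad D'(r)=(1-r)^{-n-1}\big(\alpha J(r)-nB_g(r)\big).
\]
If $g=0$, then $D>0$ on $(0,1)$ and $B_f(1)=0$, so $\mathcal E_f$ is empty.

Otherwise, consider $d_k=(k-\theta)g_k-kg_{k-1}$. If $\theta\ge0$, all its terms are nonpositive. If $\theta<0$, it is positive where $g_k=1$ and nonpositive where $g_k=0$. It is thus downcrossing for every $\theta$, and Lemma~\ref{lem:peak} applies to $B_g/J$. This ratio tends to $0$ at $0$. So it strictly increases and then, possibly, strictly decreases.

Consequently, there are $0<r_1\le r_2\le1$ such that $\alpha J-nB_g$ is positive on $(0,r_1)$, negative on $(r_1,r_2)$ and, if $r_2<1$, positive on $(r_2,1]$. Its value at $1$ is $n(\alpha G(1)-B_f(1))$.

Since $D(0)\ge0$, the set $\mathcal E_f\cap(0,1)$ lies in $(r_1,1)$, where $D$ decreases and then increases. It is therefore an interval. If $1\in\mathcal E_f$, then $r_2=1$, so this interval is empty or extends to $1$. This proves a). A double zero of $D$ in $(0,1)$ can only be $r_2$, which is the strict minimizer of $D$ on $[r_1,1)$. In that case $1\notin\mathcal E_f$, which proves b).
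\end{proof}

\subsection{Solving the program: Theorem~\ref{thm:explicit}}

\begin{proof}
Every feasible $f$ has $f_0\le\alpha G(0)=\alpha$, that is, $f\le\bar f$. If $\bar f$ is feasible, it is therefore optimal, and $1-B_{\bar f}(\rho)=(1-\alpha)(1-\rho)^n$.

We have $B_{\bar f}(r)\le\alpha+(1-\alpha)\min(1,nr)$. By \eqref{eq:Gbounds}, this is at most $\alpha G(r)$ when $\alpha\ge1/4$. On the other hand, $B_{\bar f}(1/n)\ge1-1/e>5/8$, and $t=3/(5n)$ gives $G(1/n)\le\frac83e^{3/5}<5$. So $\bar f$ is not feasible when $\alpha\le1/8$. From now on, assume that $\bar f$ is not feasible.

\paragraph{Step 1: contact points.} Write $f^-=f^{0,v^*}$ and $f^+=f^{u^*,n+1}$, so that $v^*<n+1$ and $u^*>0$. For $nr\le\alpha^2$, every band satisfies $B_f(r)\le\alpha+nr\le\alpha G(r)$, by \eqref{eq:Gbounds}. Any band strictly containing $f^\pm$ in its family thus violates a constraint in the compact set $[\alpha^2/n,1]$. Passing to the limit gives a point $r_\pm$ of this set where $B_{f^\pm}=\alpha G$. A contact point in $(0,1)$ is a tangency, so $r_\pm$ is unique by Lemma~\ref{lem:band}~b).

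\paragraph{Step 2: outer regimes.} Let $f$ be feasible. Since $0\le f\le\bar f$, both $f^--f$ and $f-f^+$ are downcrossing.

Let $\rho\le r_-$. If $r_-<1$, then $B_{f^--f}(r_-)\ge0$, and \eqref{eq:mlr} gives $B_f(\rho)\le B_{f^-}(\rho)$. If $r_-=1$, then $f^-_n=\alpha G(1)>0$. Hence $f_n\le f_n^-$ and $f^-_k=\bar f_k$ for $k<n$, which gives the same conclusion.

Let $\rho\ge r_+$. Then $B_{f-f^+}(r_+)\le0$, and \eqref{eq:mlr} gives $B_f(\rho)\le B_{f^+}(\rho)$.

If we had $r_+<r_-$, the polynomials $B_{f^-}$ and $B_{f^+}$ would agree on an interval, so $f^-=f^+$. But $f_0^+<\alpha$, whereas $f_0^-=\alpha$ because $(\alpha,0,\dots,0)$ is feasible. Hence $r_-\le r_+$.

\paragraph{Step 3: middle regime.} Let $r_-<\rho<r_+$. It suffices to find a feasible $f$ with $B_f(\rho)=\alpha G(\rho)$. Since $\bar f\ge f^\pm$, the interval $\mathcal E_{\bar f}$ contains $r_-$ and $r_+$, and hence $\rho$.

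The function $T(s)=B_{f^{0,s}}(\rho)$ is continuous and strictly increasing on $[0,n+1]$, and $B_{f^{u,v}}(\rho)=T(v)-T(u)$. As $0<\alpha G(\rho)\le T(n+1)$, the bands with $B_f(\rho)=\alpha G(\rho)$ form a continuous path from some $f^{0,v_0}$ to some $f^{u_1,n+1}$. Feasibility of $f^\pm$ implies $f^{0,v_0}\ge f^-$ and $f^{u_1,n+1}\ge f^+$.

At the start of the path, $\mathcal E_f$ thus contains $r_-$ and $\rho$. By Lemma~\ref{lem:band}~a) it contains $[r_-,\rho]$, so $B_f'(\rho)\le\alpha G'(\rho)$. At the end of the path, $\mathcal E_f$ contains $[\rho,r_+]$, so $B_f'(\rho)\ge\alpha G'(\rho)$. By continuity, some band on the path is tangent at $\rho$. It is feasible by Lemma~\ref{lem:band}~b).
\end{proof}

\subsection{The transition: Corollary~\ref{cor:transition}}

We first note that, for every $a>0$,
\begin{equation}\label{eq:hinge}
\E(1-aN)_+\le(1-an\rho)_++\tfrac12\sqrt a .
\end{equation}
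If $an\rho\le1$, this follows from $\E(n\rho-N)_+\le\frac12\sqrt{n\rho}$. The other case follows because the left-hand side decreases with $\rho$.

\begin{proof}
The lower bounds come from $f\le\bar f$ and from \eqref{eq:Gbounds}. Since $\max_{\varepsilon\in[0,1]}\varepsilon(1-\varepsilon)^k=1/\kappa_k$, the profile $f_k=\min(1,\alpha\kappa_k)$ satisfies \eqref{eq:feas}. Also $\kappa_k\ge ek$, so \eqref{eq:hinge} gives
\begin{equation}\label{eq:kappa}
H(\rho)\le\E(1-\alpha\kappa_N)_+\le(1-e\alpha n\rho)_++\tfrac12\sqrt{e\alpha}.
\end{equation}

Next, let $\alpha\le1/(4e)$ and $n\ge2$; the claim on $r_-$ is trivial for $n=1$. At $\rho=1/(2n-1)$ we have $t(\rho)=\rho$ and $\theta_G=\theta_{b_1}=1/2$. Moreover, $G/b_1=4(n/(n-1))^{n-1}\le4e$ at this point. The band whose only nonzero entry is $f_1=\alpha G(\rho)/b_1(\rho)\le1$ is therefore tangent at $\rho$, and hence feasible. So $H(\rho)=1-\alpha G(\rho)$. Since $B_{f^-}<\alpha G$ on $(0,r_-)$, this forces $r_-\le\rho$.

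Finally, suppose that $e\alpha nr_+\le x_1<x_2<1$ along a sequence with $\alpha\to0$ and $n\ge1/\alpha$, where $x_1>0$. Let $\rho_i=x_i/(e\alpha n)$. By the bounds just proved, $B_{f^+}(\rho_i)=1-H(\rho_i)\to x_i\in(0,1)$. With $N\sim\mathrm{Bin}(n,\rho_i)$, we have
\[
\PP(N\ge u^*)\le B_{f^+}(\rho_i)\le\PP(N>u^*-1),
\]
and $N/(n\rho_i)\to1$ in probability. Hence $u^*/(n\rho_i)\to1$ for both $i=1$ and $i=2$, which is impossible.
\end{proof}

\subsection{Restricted classes: Proposition~\ref{prop:classes}}

\begin{proof}
The methods built for Theorem~\ref{thm:main}~ii) are valid on every subclass. It is thus enough to show that validity holds under the laws $Q$ of \eqref{eq:Q}.

$\hookrightarrow$ \underline{MCAR.} In each component of $Q$, the covariate has law $P_X$ and is independent of $M$. Hence $Q\in\pmcar$.

For the other two cases we use the resampling argument of \citet{barber2021}. Validity on $m$ under a law $Q$ reads $\E_{Q\iid}\psi\le0$, where
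\[
\psi=\one\{M^{(n+1)}=m\}\big(\one\{Y^{(n+1)}\notin\C(X^{(n+1)},m)\}-\alpha\big).
\]
Let $\widehat Q_L$ be the empirical law of $L$ independent draws from $Q$. A sample of size $n+1$ from $\widehat Q_L$ uses distinct draws with probability tending to $1$. So $\E[\E_{\widehat Q_L\iid}\psi]\to\E_{Q\iid}\psi$ as $L\to\infty$. It therefore suffices to have validity under $\widehat Q_L$, almost surely, for every $L$.

$\hookrightarrow$ \underline{$Y\ind M\,|\,X$.} The law $Q_X$ is non-atomic, so the $L$ covariates are almost surely distinct. Under $\widehat Q_L$, the pair $(M,Y)$ is then a function of $X$, and $\widehat Q_L\in\pymx$.

$\hookrightarrow$ \underline{MAR.} We show that every finitely supported law has the same observed-data distribution as some MAR law. This is the construction of \citet{gill1997}, which we recall. Let $S$ be the support of $X$. Consider the records $o=(m',z)$, that is, the values of $(M,X_{\obs(M)})$, with probabilities $w_o>0$. Put $S_o=\{x\in S:x_{\obs(m')}=z\}$, which is nonempty.

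Let $p$ maximize $\sum_ow_o\log p(S_o)$ over the probability vectors on $S$. The first-order conditions say that $\sum_{o:\,x\in S_o}w_o/p(S_o)$ is constant on the support of $p$. Averaging under $p$ shows that the constant is $1$.

Now draw $(o,Y)$ from the original law, and redraw $X$ from $p(\cdot\,|\,S_o)$. The observed data are unchanged, and $X\sim p$. Moreover, $\PP(M=m'\,|\,X=x)$ equals $w_o/p(S_o)$ if $o=(m',x_{\obs(m')})$ is a record, and $0$ otherwise. The new law is thus MAR. Since a method reads only observed data, an MCV-$\pmar\iid$ method is valid under every finitely supported law, and hence under every law. The converse is immediate.
\end{proof}

\section{The factor $e$}\label{app:e}

\subsection{A single method: Proposition~\ref{prop:method}}

\begin{proof}
Under any $Q\iid$, condition on all the masks, with $M^{(n+1)}=m$, and on the training points whose mask is not $m$. The remaining $N+1$ points are i.i.d.\ from $Q(\cdot\,|\,M=m)$. In Step~1, conformal prediction is valid. Otherwise, with $\varepsilon=Q(Y\notin A\,|\,M=m)$, the miscoverage is at most $\alpha\kappa_N\,\varepsilon(1-\varepsilon)^N\le\alpha$.

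Now let $Y\ind M$ under $P$. The first training index with the largest label has mask $m$ with probability $\rho$, and so does the first index with the smallest label. If neither does, all training labels lie in $A$. The set in Step~1 is always bounded. An infinite set therefore has probability at most $2\rho+\E(1-\alpha\kappa_N)_+$. We conclude by \eqref{eq:kappa} and the lower bound of Corollary~\ref{cor:transition}.
\end{proof}

\subsection{Worst case: Theorem~\ref{thm:worst}}

\begin{proof}
\textbf{Upper bounds.} Given a profile $f$, return $[-R,R]$ on the mask $m$ with probability $f_N$, where $R$ is the largest absolute training label with that mask. Use the empty set in place of $[-R,R]$ if $N=0$. In all other cases, return $\R$. Under every $P$, we have $\pi(\C,P)=1-B_f(\rho)$.

Under exchangeability, the miscoverage given all the masks is at most $f_N/(N+1)$. The method is thus MCV-$\p\iid$ if $f$ satisfies the constraints in \eqref{eq:Hbar}. It is MCV-$\p\exch$ if $f_k=\min(1,\alpha(k+1))$. This last profile also satisfies the constraints in \eqref{eq:Hbar}, so $\overline H\le H^{\mathrm{ex}}$.

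\medskip\noindent\textbf{Lower bound in ii).} Fix $y$, and define $f_k$ as in the proof of Theorem~\ref{thm:main}~i). Permute uniformly at random one point from $\nu\otimes\delta_m\otimes\delta_y$, $k$ points from $P(\cdot\,|\,M=m)$ and $n-k$ points from $P(\cdot\,|\,M\ne m)$, all independent. The resulting law is exchangeable. Given $M^{(n+1)}=m$, the first point is the test point with probability $1/(k+1)$. Hence $f_k\le\alpha(k+1)$, and $\PP(y\in\C(X,m))\ge H^{\mathrm{ex}}(\rho)$. We pass to infinite length with $W_D$, as before.

\medskip\noindent\textbf{Lower bound in i).} Fix an MCV-$\p\iid$ method, $\eta\in(0,1)$, a point $x\in\mathcal X$ and a mask $m'\ne m$. A point \emph{of scale} $j\in\mathbb N^*$ is $(x,m,Y)$ with $Y$ uniform on $[0,j]$. The point of scale $0$ is $(x,m',0)$. For $s\in\mathbb N^n$, let $\phi(s)$ be the probability that $\Lambda(\C(x,m))<\infty$ when the training points are independent with scales $s$. For $T\subset\mathbb N^*$ with $\#T\le n$, let $\bar\phi(T)$ be the average of $\phi(s)$ over all orderings $s$ of $T$ padded with zeros.

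The infinite Ramsey theorem \citep{ramsey1930} states that, for any finite coloring of the $k$-subsets of an infinite set, some infinite subset has all its $k$-subsets of the same color. Color $T$ by $\lfloor\bar\phi(T)/\eta\rfloor$ and apply the theorem for $k=1,\dots,n$ in turn. We obtain an infinite set $I\subseteq\mathbb N^*$ and a profile $f$ such that
\[
f_k\le\bar\phi(T)\le f_k+\eta\qquad\text{for all }T\subset I\text{ with }\#T=k\le n .
\]

For fixed $s$, a test point of scale $j$ is missed with probability at least $\E(1-\Lambda(\C(x,m))/j)_+$, which tends to $\phi(s)$ as $j\to\infty$. Take $L\ge(n+1)^2/\eta$. We can choose $j_1<\dots<j_L$ in $I$ inductively so that, for each $l$ and each $s\in\{0,j_1,\dots,j_{l-1}\}^n$, a test point of scale $j_l$ is missed with probability at least $\phi(s)-\eta$.

Let $Q_r$ be the law of a point whose scale is $0$ with probability $1-r$, and is otherwise uniform on $\{j_1,\dots,j_L\}$. For $r>0$, condition on $N=k$ and $M^{(n+1)}=m$. The $k+1$ nonzero scales are distinct with probability at least $1-\eta$. Given that they are, the test scale is the largest with probability $1/(k+1)$, and the training scales are uniformly ordered. Validity under $Q_r$ yields
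\[
\alpha\ge\sum_kb_k(r)\frac{(1-\eta)(f_k-\eta)_+}{k+1}\ge\sum_kb_k(r)\frac{f_k}{k+1}-2\eta .
\]
This extends to $r=0$ by continuity. So $\frac{\alpha}{\alpha+2\eta}f$ satisfies the constraints in \eqref{eq:Hbar}. Under $Q_\rho$, the set has finite length with probability at most
\[
B_f(\rho)+2\eta\le(1+2\eta/\alpha)\big(1-\overline H(\rho)\big)+2\eta .
\]
Letting $\eta\to0$ proves i).

\medskip\noindent\textbf{Proof of iii).} The last inequality follows from \eqref{eq:hinge}. For the first, let $f$ satisfy the constraints in \eqref{eq:Hbar} and put $g_k=f_k/(k+1)$. Then $\E g_N\le\alpha$, and $g_N\le1/(n\rho+1)$ on $\{N>n\rho\}$. By the Cauchy--Schwarz inequality,
\[
B_f(\rho)\le\alpha(n\rho+1)+\E\big[(N-n\rho)g_N\one\{N>n\rho\}\big]\le\alpha(n\rho+1)+\sqrt{\frac{n\rho\,\alpha}{n\rho+1}}\le\alpha(n\rho+1)+\sqrt\alpha .\qedhere
\]
\end{proof}

\end{document}
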